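\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{myalg}{Algorithm}
\newtheorem*{assASC}{Assumption ASC}
\newtheorem*{assBB}{Assumption BB}
\newtheorem*{assT}{Assumption T}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Uad}{U_{\mathrm{ad}}}
\newcommand{\tin}{\mathrm{in}}
\newcommand{\ud}{u^\dagger}
\newcommand{\pd}{p^\dagger}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\numberwithin{equation}{section}

\begin{document}

\title{A sharp $\sqrt{\log k}$ loss in the iterative Bregman method\\ for bang-bang control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the error estimates for the iterative Bregman method for
box-constrained control problems can be improved under the active set condition
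with exponent $\kappa$. For $\kappa=1$ and a constant regularization parameter,
the known bound for the squared $L^2$-error of the $k$-th control is
$\mathcal O(\log k/k)$. We prove that for bang-bang solutions the worst-case order
is $\sqrt{\log k}/k$. It is attained along a subsequence by distributed control of
the Poisson equation on the unit square, with bounds $\pm1$ and a suitable desired
state. This holds for the exact method and for every inexact run with summable
tolerances of size $\mathcal O(k^{-1/2})$. An analogous example exists for each
bounded sequence of parameters, so the method falls short of the order of Tikhonov
regularization. For the exact method and general operators we also show that the
full logarithm can occur if the solution is not bang-bang, and that the optimal
exponent for bang-bang solutions with $\kappa>1$ is $2\kappa/(\kappa+1)$.
Discretization errors are not considered.
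\end{abstract}

\section{Introduction}

The subject of this article is the control problem
\begin{equation}\label{eq:P}\tag{\textbf{P}}
\begin{split}
\text{Minimize}&\quad H(u):=\tfrac12\|Su-z\|_Y^2\\
\text{such that}&\quad u_a\le u\le u_b\quad\text{a.e. in }\Omega,
\end{split}
\end{equation}
with a bounded linear operator $S$ from $L^2(\Omega)$ into a Hilbert space $Y$.
The main example is the solution operator of the Poisson equation. There is no
control cost, and a solution $\ud$ is often bang-bang.

P\"orner and Wachsmuth \cite{PW} proposed to solve \eqref{eq:P} by the Bregman
iteration of \cite{Osher,BRH}, with the constraints built into the regularization
functional. Their active set condition requires that, on the active set, the adjoint
state is smaller than $t$ in modulus only on a set of measure $\mathcal O(t^\kappa)$.
For regularization parameters $\alpha_k$ they proved
\begin{equation}\label{eq:known}
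\|u_k-\ud\|^2=\mathcal O\Big(\frac{1+\sigma_k}{\gamma_k}\Big),\qquad
\gamma_k:=\sum_{j=1}^k\frac1{\alpha_j},\qquad
\sigma_k:=\sum_{j=1}^k\frac{1}{\alpha_j\gamma_j^{\kappa}} .
\end{equation}
A term of the type $\sigma_k$ reappears in P\"orner's estimates for the inexact
method \cite{P17} and in the stopping rule for noisy data \cite{P16b}.

The case $\kappa=1$ is the one obtained from the usual nondegeneracy condition on
the adjoint state \cite{DH}. Here \eqref{eq:known} gives $\log k/k$ for constant
$\alpha_k$. In contrast, Tikhonov regularization with parameter $1/\gamma_k$
approximates a bang-bang solution with squared error $\mathcal O(\gamma_k^{-\kappa})$,
without a logarithm \cite{WW,vD}. The note \cite{P16a} supports the sharpness of
\eqref{eq:known} for bang-bang solutions by computing convergence exponents for
$\kappa\le1$. Such experiments cannot decide whether the logarithm is real, and we
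know of no proof in either direction. The worst-case examples in \cite{Keith}
concern a different Bregman method, applied to the obstacle problem.

We show that for bang-bang solutions exactly the square root of the logarithm is
real. Our main result, Theorem~\ref{thm:poisson}, uses the domain, the equation and
the bounds of the numerical example in \cite{P17}. For every bounded sequence
$(\alpha_k)_k$ we construct a desired state with $\kappa=1$ such that
\[
0<\limsup_{k\to\infty}\frac{\gamma_k}{\sqrt{\sigma_k}}\,\|u_k-\ud\|^2<\infty .
\]
Since $\sigma_k\to\infty$, no sequence of parameters fixed in advance gives the
Tikhonov order on this class of problems. The result persists for the inexact method
of \cite{P17} if the tolerances $\eps_k$ are summable and $\gamma_k\eps_k^2$ is bounded.

The table lists our results on $\|u_k-\ud\|^2$ for the exact method, constant
$\alpha_k$ and the class of all bounded operators $S$. An order is called attained
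if one fixed problem reaches it, up to a constant, for infinitely many $k$.
\begin{center}
\begin{tabular}{llll}
solution & known bound & our bound & attained\\ \hline
bang-bang, $\kappa<1$ & $k^{-\kappa}$ & unchanged & yes\\
bang-bang, $\kappa=1$ & $\log k/k$ & $\sqrt{\log k}/k$ & yes, for Poisson\\
bang-bang, $\kappa>1$ & $k^{-1}$ & $k^{-2\kappa/(\kappa+1)}$ & up to any factor $o(1)$\\
general, $\kappa=1$ & $\log k/k$ & unchanged & yes
\end{tabular}
\end{center}
The upper bounds are a short step from \cite{PW}. The summed $L^1$-estimate behind
them is already present in \cite[Section 4.3]{PW} and \cite[Section 4.3]{P17},
where it controls the best iterate. We transfer it to the last iterate. Our main
contribution is the lower bounds. They use the classical gliding hump technique,
and the Poisson example exploits a change of sign in a plate problem, a phenomenon
with a long history \cite{GGS}.

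Section~\ref{sec:prelim} fixes the algorithms and assumptions. The upper bounds are
proved in section~\ref{sec:upper}, and the lower bounds for general operators in
section~\ref{sec:abstract}. Section~\ref{sec:poisson}, which does not depend on
section~\ref{sec:abstract}, contains the Poisson example. We conclude in
section~\ref{sec:conclusion}.

\paragraph*{Notation.}
We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of
$L^2(\Omega)$, $\|\cdot\|_q$ for the $L^q$-norm, and $|E|$ for the measure of a set
$E$. Relations between sets hold up to null sets. The letters $c$ and $C$ denote
positive constants that do not depend on iteration or summation indices.

\section{Assumptions and preliminary results}\label{sec:prelim}

Let $\Omega\subset\R^n$ be bounded and measurable, let $z\in Y$, and let
$u_a\le u_b$ satisfy $|u_a|,|u_b|\le M$ for some $M>0$. We denote the admissible set
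by $\Uad$ and the pointwise projection onto it by $P$. All solutions of \eqref{eq:P}
share the adjoint state $\pd:=S^*(z-S\ud)$. An admissible $\ud$ is a solution if and
only if $\ud=u_b$ on $\{\pd>0\}$ and $\ud=u_a$ on $\{\pd<0\}$.

\subsection{Bregman iteration}

Throughout, $(\alpha_k)_k$ is a bounded sequence of positive numbers and
$\tau_k:=1/\alpha_k$. Hence $\gamma_k\to\infty$. We put $\gamma_0:=0$. Let
$J(u):=\frac12\|u\|^2$ for $u\in\Uad$ and $J(u):=\infty$ otherwise. For
$\lambda\in\partial J(v)$ let $D^\lambda(u,v):=J(u)-J(v)-(\lambda,u-v)\ge0$.

\begin{myalg}[\cite{PW}]\label{alg:ex}
Start with $\lambda_0=0$ and $u_0=P(0)$. For $k\ge1$ let $u_k$ minimize
$H(u)+\alpha_kD^{\lambda_{k-1}}(u,u_{k-1})$, and put
$\lambda_k=\lambda_{k-1}+\tau_kS^*(z-Su_k)$.
\end{myalg}

The optimality condition of the subproblem is $u_k=P(\lambda_k)$, that is,
$\lambda_k\in\partial J(u_k)$. Comparison with $u_{k-1}$ gives $H(u_k)\le H(u_{k-1})$.
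We will often use the decomposition
\begin{equation}\label{eq:decomp}
\lambda_k=\gamma_k\pd+S^*v_k,\qquad v_k:=\sum_{i=1}^k\tau_iS(\ud-u_i).
\end{equation}
Without discretization, the inexact method takes the following form.

\begin{myalg}[\cite{P17}]\label{alg:in}
Start with $\lambda_0^\tin=0$. For $k\ge1$ choose any $u_k^\tin\in L^2(\Omega)$
such that $\lambda_k^\tin:=\lambda_{k-1}^\tin+\tau_kS^*(z-Su_k^\tin)$ satisfies
\[
(1+\tau_k)\|u_k^\tin-P(\lambda_k^\tin)\|\le\eps_k .
\]
\end{myalg}

\begin{assT}
The tolerances $\eps_k\ge0$ satisfy $\sum_k\eps_k<\infty$ and
$\sup_k\gamma_k\eps_k^2<\infty$.
\end{assT}

This covers Algorithm~\ref{alg:ex}, where $\eps_k=0$. It also covers the choice
$\alpha_k=0.1$, $\eps_k=k^{-3/2}$ used for the computations in \cite{P17}.

\begin{lemma}\label{lem:inexact}
We have $\lambda_k^\tin-\lambda_k=S^*d_k$ with $\|d_k\|_Y\le\|S\|\sum_{i=1}^k\eps_i$.
\end{lemma}

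\begin{proof}
Let $d_k:=\sum_{i\le k}\tau_iS(u_i-u_i^\tin)$ and $r_k:=u_k^\tin-P(\lambda_k^\tin)$.
Then $S^*d_k=\lambda_k^\tin-\lambda_k$ and
\[
d_k+\tau_kS\big(P(\lambda_k^\tin)-P(\lambda_k)\big)=d_{k-1}-\tau_kSr_k .
\]
We test with $d_k$. Since $P$ is monotone and $\tau_k\|r_k\|\le\eps_k$, we get
$\|d_k\|_Y\le\|d_{k-1}\|_Y+\|S\|\eps_k$.
\end{proof}

\subsection{Regularity assumptions and known estimates}

\begin{assASC}[Active set condition]
There are $\kappa,c_0>0$, a set $I\supset\{\pd=0\}$ and $w\in Y$ with
$S^*w\in L^\infty(\Omega)$ such that $\ud=P(S^*w)$ on $I$ and
$|\{x\in\Omega\setminus I:|\pd(x)|<t\}|\le c_0t^\kappa$ for all $t>0$.
\end{assASC}

By the bang-bang case we always mean the case $I=\emptyset$. The solution is then unique.

\begin{assBB}
There are $\kappa,c_0>0$ with $|\{|\pd|<t\}|\le c_0t^\kappa$ for all $t>0$.
\end{assBB}

\begin{theorem}[\cite{PW}, see {\cite[Section 2]{P17}}]\label{thm:known}
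Under Assumption ASC the iterates of Algorithm~\ref{alg:ex} satisfy
\[
\gamma_k\|u_k-\ud\|^2+\sum_{i=1}^k\tau_i\|u_i-\ud\|^2
+\gamma_k^2\|\gamma_k^{-1}\lambda_k-\pd\|^2\le C(1+\sigma_k).
\]
\end{theorem}

Comparison with an integral shows that $\sigma_k\le\gamma_k^{1-\kappa}/(1-\kappa)$
for $\kappa<1$ and that $\sigma_k$ is bounded for $\kappa>1$. For $\kappa=1$ we have
\begin{equation}\label{eq:sigma}
\sigma_1=1,\qquad 0<\sigma_{k+1}-\sigma_k\le1,\qquad
\sigma_k\le1+\log(\gamma_k/\gamma_1),\qquad\sigma_k\to\infty .
\end{equation}
The divergence follows from $\sigma_k-\sigma_j\ge1-\gamma_j/\gamma_k$ for $j<k$.

\section{Error estimates for bang-bang solutions}\label{sec:upper}

We abbreviate $e_k:=u_k-\ud$, $D_k:=D^{\lambda_k}(\ud,u_k)$ and
$g_k:=-(\pd,e_k)=\int_\Omega|\pd||e_k|$. Then
\begin{equation}\label{eq:H}
H(u_k)-H(\ud)=g_k+\tfrac12\|Se_k\|_Y^2 .
\end{equation}
Under Assumption BB, splitting $\Omega$ at the level $|\pd|=t$ gives
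\begin{equation}\label{eq:L1}
\|e_k\|_1\le t^{-1}g_k+2Mc_0t^\kappa\quad\text{for all }t>0,
\qquad\text{hence}\quad\|e_k\|_1\le Cg_k^{\kappa/(\kappa+1)},
\end{equation}
as in \cite[Lemma 4.11]{PW}. The next lemma is a variant of \cite[Lemma 3.8]{PW}.
For the examples it matters what its constant depends on.

\begin{lemma}\label{lem:energy}
Let Assumption BB hold. There is $C_0>0$, depending only on $M$, $c_0$ and $\kappa$,
such that
\[
\|v_k\|_Y^2+2\gamma_kD_k+\sum_{j=1}^k\tau_j\gamma_j\big(H(u_j)-H(\ud)\big)\le C_0\sigma_k .
\]
\end{lemma}

\begin{proof}
By the definition of the Bregman distance,
\[
D_k-D_{k-1}=(\lambda_k-\lambda_{k-1},e_k)-D^{\lambda_{k-1}}(u_k,u_{k-1})
\le-\tau_k\|Se_k\|_Y^2 .
\]
Therefore
\begin{equation}\label{eq:en1}
\gamma_kD_k-\gamma_{k-1}D_{k-1}\le\tau_kD_k-\tau_k\gamma_{k-1}\|Se_k\|_Y^2 .
\end{equation}
Next we use $v_k-v_{k-1}=-\tau_kSe_k$, \eqref{eq:decomp} and
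$(\lambda_k,e_k)=D_k+J(u_k)-J(\ud)$ to obtain
\begin{equation}\label{eq:en2}
\begin{split}
\tfrac12\|v_k\|_Y^2-\tfrac12\|v_{k-1}\|_Y^2&+\tfrac12\tau_k^2\|Se_k\|_Y^2
=-\tau_k(S^*v_k,e_k)\\
&=-\tau_kD_k-\tau_k\gamma_kg_k+\tau_k\big(J(\ud)-J(u_k)\big).
\end{split}
\end{equation}
By \eqref{eq:L1} with $t=2M/\gamma_k$,
\[
J(\ud)-J(u_k)\le M\|e_k\|_1\le\tfrac12\gamma_kg_k+\tfrac12C_0\gamma_k^{-\kappa},
\qquad C_0:=c_0(2M)^{\kappa+2}.
\]
We add \eqref{eq:en1} and \eqref{eq:en2}, use $\gamma_{k-1}+\tau_k/2\ge\gamma_k/2$
and \eqref{eq:H}, and sum over $k$.
\end{proof}

The first iterate is the Tikhonov solution for the parameter $\alpha_1$, and
$\|e_k\|^2\le2D_k$. So the case $k=1$ reproduces the Tikhonov estimate
$\|e_1\|^2\le C_0\alpha_1^\kappa$.

For $\kappa>1$ the rate depends on the range of $S^*$. For $2\le q\le\infty$ we define
\[
\omega:=\max\Big\{\frac{2\kappa}{\kappa+1},\frac{\kappa q}{\kappa+q}\Big\},
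\]
with $\omega=\kappa$ if $q=\infty$. The value $q=2$ is admissible for every $S$ in
the next theorem, and it gives $\omega=2\kappa/(\kappa+1)$.

\begin{theorem}\label{thm:upper}
Let Assumption BB hold, and let $S^*:Y\to L^q(\Omega)$ be bounded. Then
$H(u_k)-H(\ud)\le2C_0\sigma_k\gamma_k^{-2}$ and
\[
\|u_k-\ud\|^2\le2M\|u_k-\ud\|_1=
\begin{cases}
\mathcal O(\gamma_k^{-\kappa})&\text{if }\kappa<1,\\
\mathcal O(\sqrt{\sigma_k}/\gamma_k)&\text{if }\kappa=1,\\
\mathcal O(\gamma_k^{-\omega})&\text{if }\kappa>1.
\end{cases}
\]
\end{theorem}

\begin{proof}
The first claim follows from Lemma~\ref{lem:energy}, because $H(u_j)$ is
nonincreasing and $\sum_{j\le k}\tau_j\gamma_j\ge\gamma_k^2/2$. With \eqref{eq:H} and
\eqref{eq:L1} we get $\|e_k\|_1\le C(\sigma_k\gamma_k^{-2})^{\kappa/(\kappa+1)}$.
This settles the case $\kappa\le1$ and gives the exponent $2\kappa/(\kappa+1)$ for $\kappa>1$.

For $\kappa>1$ the sequence $(S^*v_k)_k$ is bounded in $L^q(\Omega)$. By
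\eqref{eq:decomp}, $u_k=\ud$ wherever $\gamma_k|\pd|\ge M+|S^*v_k|$. Thus
\[
|\{u_k\ne\ud\}|\le c_0(2t/\gamma_k)^\kappa+|\{|S^*v_k|>t\}|\qquad\text{for }t\ge M .
\]
If $q<\infty$, we use Chebyshev's inequality with $t=\gamma_k^{\kappa/(\kappa+q)}$.
If $q=\infty$, we take a sufficiently large constant $t$.
\end{proof}

\section{Lower bounds for general operators}\label{sec:abstract}

In this section $(\alpha_k)_k$ is given, $u_a=-1$, $u_b=1$, and $(u_k)_k$ is
generated by Algorithm~\ref{alg:ex}.

\subsection{Examples under Assumption BB}

The order $\gamma_k^{-\kappa}$ cannot be improved for any $\kappa>0$. To see this,
take $\Omega=(0,1)$, $Y=\R$, $p(x)=x^{1/\kappa}$, $Su=(p,u)$ and $z=(p,1)+1$. Then
$\ud=1$, $\pd=p$ and $0\le v_k\le2\gamma_k$. Hence $u_k\le1/2$ on
$\{p\le1/(6\gamma_k)\}$, and $\|e_k\|^2\ge c\gamma_k^{-\kappa}$. So
Theorem~\ref{thm:upper} is sharp for $\kappa<1$, and for $\kappa>1$ with $q=\infty$.
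We turn to $\kappa>1$ with finite $q$.

\begin{theorem}\label{thm:kappa}
Let $\kappa>1$ and $2\le q<\infty$, and let $\eta_k\to0$ be positive numbers. There
is a problem with $Y=\R^2$ and $S^*Y\subset L^q(\Omega)$ that satisfies Assumption BB
with exponent $\kappa$ and has $\|u_k-\ud\|^2\ge\eta_k\gamma_k^{-\omega}$ for
infinitely many $k$.
\end{theorem}

\begin{proof}
Let $\beta:=\min\{1/8,\tau_1/16\}$ and $p_0:=\min\{1,1/(6\tau_1)\}$, and let
$\theta\in(0,1/2]$ be fixed below. For indices $k_1<k_2<\dots$ put
\[
T_j:=\gamma_{k_j},\qquad m_j:=\theta2^{-j}T_j^{-\omega},\qquad
p_j:=m_j^{1/\kappa},\qquad s_j:=3T_jp_j/\beta .
\]
Since $\omega<\kappa$, we can choose the $k_j$ such that $T_j\ge1$, $s_j\ge1$ and
$\eta_{k_j}\le\theta2^{-j}$. The two inequalities
$\omega\ge2\kappa/(\kappa+1)$ and $\omega\ge\kappa q/(\kappa+q)$ give
\begin{equation}\label{eq:sums}
\sum_{j\ge1}m_js_j^2/p_j\le9\theta/\beta^2,\qquad\sum_{j\ge1}m_js_j^q<\infty .
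\end{equation}
Split $\Omega=(0,1)$ into sets $E_0,E_1,\dots$ with $|E_j|=m_j$ for $j\ge1$. Then
$|E_0|\ge1/2$. Let $p=p_0$ and $s=1$ on $E_0$, and let $p=p_j$ and $s=-s_j$ on $E_j$.
We define $Su:=((p,u),(s,u))$, $\ud:=1$ and $z:=S\ud+(1,0)$.

Then $\pd=p$, and Assumption BB holds with $c_0=p_0^{-\kappa}+2$ because
$m_{j+1}\le m_j/2$. By Lemma~\ref{lem:energy}, $|v_k|\le\bar v$ with a constant
$\bar v$ that does not depend on $\theta$ or $(k_j)_j$. Write $v_k=(a_k,b_k^+-b_k^-)$
with $0\le a_k\le2\gamma_k$ and
\[
b_k^+:=\sum_{i\le k}\tau_i\int_{E_0}(1-u_i),\qquad
b_k^-:=\sum_{j\ge1}s_j\sum_{i\le k}\tau_i\int_{E_j}(1-u_i).
\]
On $E_j$ we can have $u_i<1$ only while $\gamma_i<(1+\bar v)s_j/p_j$. By
\eqref{eq:sums} it follows that $0\le b_k^-\le18(1+\bar v)\theta/\beta^2$. We fix
$\theta$ such that this is at most $\beta$.

On $E_0$ we have $\lambda_1\le1/2+b_1^+$. So either $b_1^+\ge1/4$, or $u_1\le3/4$ on
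$E_0$ and $b_1^+\ge\tau_1/8$. In both cases $b_k^+\ge b_1^+\ge2\beta$ for all $k$.
Hence $\lambda_{k_j}\le3T_jp_j-\beta s_j=0$ on $E_j$, and
$\|e_{k_j}\|^2\ge m_j\ge\eta_{k_j}T_j^{-\omega}$.
\end{proof}

\subsection{An example under Assumption ASC}

If $I\ne\emptyset$ is allowed, the logarithm in \eqref{eq:known} cannot be reduced.

\begin{theorem}\label{thm:mixed}
There is a problem with a compact operator $S$ and a solution $\ud$ that satisfies
Assumption ASC with $\kappa=1$ and $w=0$, such that
$\|u_k-\ud\|^2\ge c\,\sigma_k/\gamma_k$ for infinitely many $k$.
\end{theorem}

\begin{proof}
Put $T_0:=1$. By \eqref{eq:sigma} we can choose $k_1<k_2<\dots$ such that
$T_j:=\gamma_{k_j}$ satisfies
\[
\frac{\sigma_{k_j}}{T_j}\le2^{-j},\qquad
\sum_{i:\,2T_{j-1}\le\gamma_i\le T_j}\frac{\tau_i}{\gamma_i}\ge\frac{\sigma_{k_j}}2 .
\]
Let $\Omega=(-1,1)$, $p(x):=\max\{x,0\}$ and $F_j:=(1/(8T_j),1/(8T_{j-1}))$. Choose
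disjoint sets $E_j\subset(-1,0)$ with $|E_j|=\sigma_{k_j}/(128T_j)$, and put
$s_j:=\sigma_{k_j}^{-1/2}\chi_{E_j\cup F_j}$. With $Y=\ell^2$ we define
\[
Su:=\big((p,u),(s_1,u),(s_2,u),\dots\big),\qquad
\ud:=\chi_{(0,1)},\qquad z:=S\ud+(1,0,0,\dots).
\]
The operator $S$ is Hilbert--Schmidt, $\pd=p$, and Assumption ASC holds with $I=(-1,0]$.

Fix $j$ and let $i\le k_j$. On $E_j\cup F_j$ we have
$\lambda_i=(\gamma_i+a_i)p+b_i^+-b_i^-$, where $0\le a_i\le\gamma_i$ and
\[
b_i^+:=\frac1{\sigma_{k_j}}\sum_{l\le i}\tau_l\int_{F_j}(1-u_l),\qquad
b_i^-:=\frac1{\sigma_{k_j}}\sum_{l\le i}\tau_l\int_{E_j}u_l .
\]
Here $b_i^+$ is nondecreasing in $i$, and $|b_i^-|\le1/128$. We claim that
$b_{k_j}^+\ge1/64$, and for this we may assume $b_{k_j}^+\le1/8$. If
$2T_{j-1}\le\gamma_i\le T_j$, then $\lambda_i\le3/4$ on
$(1/(8\gamma_i),1/(4\gamma_i))\subset F_j$. Hence
$\int_{F_j}(1-u_i)\ge1/(32\gamma_i)$, and summation proves the claim. It follows that
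$u_{k_j}\ge1/128$ on $E_j$, where $\ud=0$. Thus
$\|e_{k_j}\|^2\ge128^{-3}\sigma_{k_j}/T_j$.
\end{proof}

\section{The Poisson equation}\label{sec:poisson}

From now on let $\Omega=(0,1)^2$, $Y=L^2(\Omega)$, $u_a=-1$, $u_b=1$ and $\kappa=1$.
We define $y=Su$ by
\[
-\Delta y=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega .
\]

\begin{theorem}\label{thm:poisson}
For every bounded sequence $(\alpha_k)_k$ of positive numbers there is
$z\in L^2(\Omega)$ such that Assumption BB holds with $\kappa=1$ and the following is true.
\begin{enumerate}
\item Every sequence generated by Algorithm~\ref{alg:in} under Assumption T satisfies
\[
0<\limsup_{k\to\infty}\frac{\gamma_k}{\sqrt{\sigma_k}}\|u_k^\tin-\ud\|^2<\infty .
\]
\item For Algorithm~\ref{alg:ex}, each of the sequences
\[
\frac{\gamma_k}{\sigma_k}D^{\lambda_k}(\ud,u_k),\qquad
\frac{\gamma_k^2}{\sigma_k}\big(H(u_k)-H(\ud)\big),\qquad
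\frac{\gamma_k^2}{\sigma_k}\|\gamma_k^{-1}\lambda_k-\pd\|^2
\]
has a positive and finite upper limit.
\end{enumerate}
All these upper limits are finite for every $z$ that satisfies Assumption BB with $\kappa=1$.
\end{theorem}

Let $V:=H^2(\Omega)\cap H_0^1(\Omega)$ with $(\phi,\psi)_V:=(\Delta\phi,\Delta\psi)$.
Since $\Omega$ is convex, $S=S^*$ is an isometry from $L^2(\Omega)$ onto $V$, and the
norm of $V$ is equivalent to the $H^2$-norm \cite{Grisvard}. The space $V$ is embedded
in $C^{0,1/2}(\bar\Omega)$, and compactly in $C(\bar\Omega)$.

It suffices to construct the adjoint state. Indeed, let $p\in V$ be nonzero a.e., and
put $\ud:=\sign p$ and $z:=S\ud-\Delta p$. Then $\ud$ solves \eqref{eq:P} and $\pd=p$.
With $\phi_k:=Sv_k$ and $\mu_k:=\sum_{i\le k}\tau_i(\ud-u_i)$ we have $v_k=S\mu_k$, and so
\begin{equation}\label{eq:plate}
\lambda_k=\gamma_kp+\phi_k,\qquad
(\psi,\phi_k)_V=(\psi,\mu_k)\quad\text{for all }\psi\in V .
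\end{equation}

Thus $\phi_k$ is the deflection of a hinged plate under the load $\mu_k$, and this
load has the sign of $p$. The idea is to make $p$ positive but tiny at many points
close to $\partial\Omega$. The plate can hardly move there, so the load keeps
accumulating, and it produces a deflection of order $\sqrt{\sigma_k}$ in the interior.
A small switching circle acts as a fulcrum and reverses the sign of this deflection.
The control then takes the wrong bound on a set of measure of order
$\sqrt{\sigma_k}/\gamma_k$.

\subsection{Auxiliary results}

Let $\bar x:=(1/2,1/2)$. For $0<r<1/4$ let $\Gamma_r$ be the circle of radius $r$
around $\bar x$, and let $V_r:=\{\phi\in V:\phi=0\text{ on }\Gamma_r\}$.

\begin{lemma}\label{lem:lever}
There are $r\in(0,1/4)$, a point $x^*\in\Omega$ with $|x^*-\bar x|>r$, and
$\zeta\in V_r$ with
\begin{equation}\label{eq:zeta}
(\zeta,\phi)_V=-\phi(x^*)\qquad\text{for all }\phi\in V_r,
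\end{equation}
such that $\zeta(x)\ge c_\zeta x_2$ on a rectangle
$R=[s-\ell,s+2\ell]\times[0,2\ell]$, where $c_\zeta>0$ and $0<\ell<1/8$. The
rectangle lies in $(0,1)\times[0,1/4)$ and does not contain $x^*$.
\end{lemma}

\begin{proof}
With $t=1-x_2$ let
\[
\Psi(x):=\frac{\sin(\pi x_1)}{2\pi}\big(\coth(\pi)\sinh(\pi t)-t\cosh(\pi t)\big).
\]
Then $\Psi\in V$, and $-\Delta\Psi=\sin(\pi x_1)\sinh(\pi t)$ is harmonic. Green's formula gives
\begin{equation}\label{eq:green}
(\Psi,\phi)_V=\sinh(\pi)\int_0^1\sin(\pi x_1)\,\partial_2\phi(x_1,0)\,dx_1
\qquad\text{for all }\phi\in V .
\end{equation}
Moreover,
\[
\partial_2\Psi(\bar x)=-\frac{\cosh(\pi/2)}{2\pi}
\Big(\pi\coth\pi-1-\frac\pi2\tanh\frac\pi2\Big)<0 .
\]
Let $\Psi_r$ be the orthogonal projection of $\Psi$ onto $V_r$. We claim that for
some $r$ the function $\Psi_r$ is negative at a point $x^*$ outside $\Gamma_r$.

Suppose not. Along a sequence $r\to0$, the functions $\Psi_r$ converge weakly in $V$
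and uniformly to some $\Psi_0\ge0$ with $\Psi_0(\bar x)=0$. The functional
$(\Psi-\Psi_0,\cdot)_V$ annihilates every $\phi\in V$ that vanishes near $\bar x$. It
is therefore given by a distribution in $H^{-2}(\R^2)$ supported in $\{\bar x\}$. The
Fourier transform of this distribution is a polynomial that is square integrable
against $(1+|\xi|^2)^{-2}$, hence a constant. Thus $\Psi_0=\Psi-aG$ for some $a\in\R$,
where $G\in V$ represents the evaluation at $\bar x$.

The function $G$ differs from $(8\pi)^{-1}|x-\bar x|^2\log|x-\bar x|$ by a biharmonic
function, so it is $C^1$ near $\bar x$. By symmetry, $\partial_2G(\bar x)=0$. Hence
$\partial_2\Psi_0(\bar x)\ne0$, although $\Psi_0$ has a minimum at $\bar x$. This
contradiction proves the claim.

Now define $\zeta\in V_r$ by \eqref{eq:zeta}. Then
\[
(\Psi,\zeta)_V=(\Psi_r,\zeta)_V=-\Psi_r(x^*)>0 .
\]
Near the open lower side of $\Omega$, the odd extension of $\zeta$ across $x_2=0$ is
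biharmonic. This follows by inserting the odd part of a test function into
\eqref{eq:zeta}. So $\zeta$ is smooth up to that side. By \eqref{eq:green},
$\partial_2\zeta(s,0)>0$ for some $s\in(0,1)$, and it remains to choose $\ell$ small.
\end{proof}

We keep these objects fixed and write $\Gamma:=\Gamma_r$. Starting from $[s,s+\ell]$,
we repeatedly replace each interval by its first and last eighth. After $m$ steps
there are $2^m$ intervals of length $\ell_m:=8^{-m}\ell$. Let $\mathcal Q_m$ be the
family of the $2^m$ closed squares in $R$ that have these intervals as their lower
sides. Let $K\subset\partial\Omega$ be the limiting Cantor set. It has length zero,
and $\sum_m2^m\ell_m^{1/2}<\infty$. Summation over its gaps gives
\begin{equation}\label{eq:cantor}
\int_0^1\dist((x_1,0),K)^{-1/2}\,dx_1<\infty,\qquad
\int_\Omega\dist(x,K)^{-1}\,dx<\infty .
\end{equation}
The second bound follows from the first, because
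$\dist(x,K)^2\ge x_2\dist((x_1,0),K)$.

For a single square the next estimate would lose a factor $|\log\ell_m|^{1/2}$.
Averaging over $\mathcal Q_m$ removes it.

\begin{lemma}\label{lem:trace}
There is $C_K>0$ such that for all $m$ and all $\phi\in V$
\[
2^{-m}\sum_{Q\in\mathcal Q_m}\max_Q|\phi|\le C_K\ell_m\|\phi\|_V .
\]
\end{lemma}

\begin{proof}
Let $f_Q$ be the mean of $\partial_2\phi$ over $Q$, and let
$N_Q:=\|\nabla^2\phi\|_{L^2(Q)}$. The function $\phi-f_Qx_2$ vanishes on the lower
side of $Q$, and its derivative with respect to $x_2$ has mean zero on $Q$. The only
affine function with these properties is zero. So the inequalities of Poincar\'e and
Sobolev and a scaling argument give
\[
\max_Q|\phi|\le\ell_m|f_Q|+C\ell_mN_Q\qquad\text{for }Q\in\mathcal Q_m .
\]
For each of the two squares $Q'\in\mathcal Q_{m+1}$ in $Q$, Poincar\'e's inequality
gives $|f_{Q'}-f_Q|\le CN_Q$. The squares in $\mathcal Q_m$ are disjoint, so
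$2^{-m}\sum_QN_Q\le C2^{-m/2}\|\phi\|_V$. Hence the averages
$A_m:=2^{-m}\sum_{Q\in\mathcal Q_m}|f_Q|$ satisfy $A_0\le C\|\phi\|_V$ and
$A_{m+1}\le A_m+C2^{-m/2}\|\phi\|_V$. They are therefore bounded by $C\|\phi\|_V$.
\end{proof}

\subsection{Construction of the adjoint state}

Let $d$ be a regularized distance to $K$ \cite[Chapter VI, Theorem 2]{Stein}. This
function is smooth outside $K$, is comparable to $\dist(\cdot,K)$, and satisfies
$|\nabla^jd|\le C_j\dist(\cdot,K)^{1-j}$. We define
\[
\hat p(x):=\frac{x_1(1-x_1)x_2(1-x_2)}{\prod_{e}|x-e|^{1/2}}
\,\big(|x-\bar x|^2-r^2\big)\,|x-x^*|^{3/2}\,d(x)^{1/2},
\]
where $e$ runs through the corners of $\Omega$. Then $\hat p$ is negative inside
$\Gamma$ and positive in the part of $\Omega\setminus\{x^*\}$ outside $\Gamma$. Let
$Z$ consist of $K$, $x^*$ and the corners. Since $x_2\le\dist(x,K)$, we have
\begin{equation}\label{eq:deriv}
|\nabla^j\hat p(x)|\le C\dist(x,Z)^{3/2-j},\qquad j=0,1,2 .
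\end{equation}
With \eqref{eq:cantor} this shows $\hat p\in V$.

\begin{lemma}\label{lem:background}
There is $\hat c>0$ with $|\{|\hat p|<t\}|\le\hat c\,t$ for all $t>0$. Moreover,
$\int_\Omega|\zeta|\,|\hat p|^{-9/8}<\infty$.
\end{lemma}

\begin{proof}
The zero set of $\hat p$ is $\partial\Omega\cup\Gamma\cup\{x^*\}$. Near each of its
points, $|\hat p|$ is bounded from below by a positive multiple of
\begin{itemize}
\item $|x-x^*|^{3/2}$, near $x^*$;
\item $x_2\dist(x,K)^{1/2}$, near a point of $K$;
\item $\min\{x_1,x_2\}\max\{x_1,x_2\}^{1/2}$ near $(0,0)$, and analogously near the other corners;
\item $\dist(x,\partial\Omega\cup\Gamma)$, near all other points.
\end{itemize}
In each case the sublevel sets have measure $\mathcal O(t)$. Near $K$ this follows
from \eqref{eq:cantor} and Fubini's theorem. A finite covering proves the first claim.

Near $x^*$ the function $|\hat p|^{-9/8}$ is integrable, since $27/16<2$. Away from
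$x^*$ we have
\[
|\zeta|\le C\dist(\cdot,\partial\Omega\cup\Gamma)^{1/2}\le C|\hat p|^{1/3},
\]
and $|\hat p|^{1/3-9/8}=|\hat p|^{-19/24}$ is integrable by the first claim.
\end{proof}

We now fix the constants. Put $c_0:=\hat c+3\pi+2$, and let $C_0$ be the constant of
Lemma~\ref{lem:energy} for this $c_0$ and $M=\kappa=1$. Put
\[
\theta:=\frac1{64C_K^2C_0},\qquad c_1:=\frac{\pi c_\zeta}{128},\qquad
\theta':=\min\Big\{\frac{c_1}8,\frac{c_1}{8\pi\|\zeta\|_\infty}\Big\}.
\]
For large $m$ we define
\[
k(m):=\max\{k:\sigma_k\le\theta\ell_m^{-2}\},\quad T_m:=\gamma_{k(m)},\quad
L_m:=\frac{\theta}{\ell_m},\quad b_m:=\frac{\theta'L_m}{T_m}.
\]
From \eqref{eq:sigma} we obtain
\begin{equation}\label{eq:scales}
\theta\ell_m^{-2}-1<\sigma_{k(m)}\le\theta\ell_m^{-2},\qquad
T_m\ge\gamma_1\exp(\theta\ell_m^{-2}-2).
\end{equation}
In particular, $L_m/\sqrt{\sigma_{k(m)}}\to\sqrt\theta$ and $b_m\to0$.

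With each $m$ we associate the following open discs $B$ and functions $p_B$.
\begin{itemize}
\item For each $Q\in\mathcal Q_m$ with center $y_Q$, the \emph{boundary disc} $B$ has
center $y_Q$ and radius $\ell_m/4$. We put $p_B(x):=1/(4T_m)+2^m|x-y_Q|^2$.
\item The \emph{interior disc} $B=B_m^*$ has center $x^*+(2\sqrt{b_m},0)$ and radius
$\sqrt{b_m}$. We put $p_B:=b_m$.
\end{itemize}
For all sufficiently large $m$ we have $1/T_m\le\ell_m^2$ and $1/T_m\le b_m$.
Furthermore, $B_m^*$ then lies in a fixed small disc around $x^*$ whose closure does
not meet $R\cup\Gamma\cup\partial\Omega$, and $\hat p\ge cb_m^{3/4}\ge b_m$ on $B_m^*$.
We choose an infinite set $\mathcal N$ of such indices, so sparse that consecutive
elements $m<m'$ satisfy
\begin{equation}\label{eq:sparse}
\ell_{m'}\le1/(4T_m),\qquad b_{m'}\le b_m/16 .
\end{equation}

Let $\mathcal B$ be the family of all discs associated with the indices in
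$\mathcal N$. These discs are pairwise disjoint and lie in $\{\hat p>0\}$. Let
$\xi_B\in C_c^\infty(B)$ be a rescaled copy of a fixed cutoff function, with
$0\le\xi_B\le1$ and $\xi_B=1$ on the concentric disc of half the radius. Our adjoint state is
\[
p:=\hat p+\sum_{B\in\mathcal B}\xi_B\,(p_B-\hat p).
\]

\begin{lemma}\label{lem:p}
We have $p\in V$, $\sign p=\sign\hat p$, and $|\{|p|<t\}|\le c_0t$ for all $t>0$.
\end{lemma}

\begin{proof}
On a disc $B\in\mathcal B$ of radius $\varrho$, the distance to $Z$ is comparable to
$\varrho$. By \eqref{eq:deriv} and $2^m\ell_m^{1/2}\le1$, the derivatives of $\hat p$
and $p_B$ of order $j\le2$ are bounded on $B$ by $C\varrho^{3/2-j}$. Hence
$\|\xi_B(p_B-\hat p)\|_V^2\le C\varrho$. These functions are orthogonal in $V$, and
the radii are summable because $\sum_{m\in\mathcal N}(2^m\ell_m+\sqrt{b_m})<\infty$.
Thus $p\in V$.

On $B$ the function $p$ is a convex combination of the positive functions $\hat p$
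and $p_B$. This gives the claim on the sign, and it shows
\[
\{|p|<t\}\subset\{|\hat p|<t\}\cup\bigcup_{B\in\mathcal B}\{x\in B:p_B(x)<t\}.
\]
The interior discs contribute at most $\sum_{b_m<t}\pi b_m\le2\pi t$ to the measure.
For the boundary discs, let $m$ be the first element of $\mathcal N$ with
$1/(4T_m)<t$, and let $m'$ be its successor. Smaller indices contribute nothing. The
index $m$ contributes at most $2^m\cdot\pi2^{-m}t=\pi t$. By \eqref{eq:sparse}, the
boundary discs of all larger indices have total area at most
$\sum_{n\ge m'}2^n\ell_n^2\le2\ell_{m'}\le2t$.
\end{proof}

\subsection{Analysis of the iterates}

We apply Algorithm~\ref{alg:ex} with $z=S\sign p-\Delta p$. Lemmas~\ref{lem:p} and
\ref{lem:energy} give
\begin{equation}\label{eq:apriori}
\|\phi_k\|_V^2=\|v_k\|^2\le C_0\sigma_k .
\end{equation}
In what follows, $m\to\infty$ within $\mathcal N$.

\begin{lemma}\label{lem:signal}
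We have $\liminf_{m\to\infty}L_m^{-1}(\zeta,\phi_{k(m)})_V\ge c_1/2$.
\end{lemma}

\begin{proof}
By \eqref{eq:plate} we have to estimate $\int_\Omega\zeta\mu_{k(m)}$ from below. We
first treat the rectangle $R$. There $\zeta\ge0$ and $\ud=1$, so
$\zeta(\ud-u_i)\ge0$ for every $i$. For $i\le k(m)$, Lemma~\ref{lem:trace},
\eqref{eq:apriori} and \eqref{eq:scales} give
\[
2^{-m}\sum_{Q\in\mathcal Q_m}\max_Q|\phi_i|\le C_K\sqrt{C_0\theta}=\frac18 .
\]
Hence $|\phi_i|\le1/4$ on at least $2^{m-1}$ of the squares $Q\in\mathcal Q_m$.

Assume in addition that $\gamma_i\ge t_m:=16\cdot2^{-m}\ell_m^{-2}$. In each of these
squares consider the disc $|x-y_Q|^2<2^{-m}/(4\gamma_i)$. Its radius is at most
$\ell_m/8$, so $p=p_B$ and $\gamma_ip\le1/2$ on it. Therefore $u_i\le3/4$ on this
disc, while $\zeta\ge c_\zeta\ell_m/4$. We obtain
\[
\int_R\zeta(\ud-u_i)\ge2^{m-1}\cdot\frac{\pi2^{-m}}{4\gamma_i}\cdot\frac14\cdot
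\frac{c_\zeta\ell_m}4=\frac{c_1\ell_m}{\gamma_i}.
\]
By \eqref{eq:sigma}, the indices with $\gamma_i<t_m$ contribute only $\mathcal O(m)$
to $\sigma_{k(m)}$. Summation over $i$ thus yields
\begin{equation}\label{eq:main}
\int_R\zeta\mu_{k(m)}\ge c_1\ell_m\big(\theta\ell_m^{-2}-\mathcal O(m)\big)=c_1L_m-o(1).
\end{equation}

For the rest of $\Omega$ we use a pointwise bound. If $u_i(x)\ne\ud(x)$, then by
\eqref{eq:apriori} and \eqref{eq:sigma}
\[
\gamma_i|p(x)|<1+\|\phi_i\|_\infty\le C\gamma_i^{1/9},
\]
that is, $\gamma_i\le C|p(x)|^{-9/8}$. Consequently
\begin{equation}\label{eq:mu}
|\mu_k|\le\min\{2\gamma_k,\,C|p|^{-9/8}\}\qquad\text{for all }k .
\end{equation}
Outside $R$ and the interior discs we have $p=\hat p$. By
Lemma~\ref{lem:background}, the integral of $|\zeta\mu_{k(m)}|$ over this set is
bounded independently of $m$.

On $B_n^*$ we have $p\ge b_n$. Let $m^-$ be the predecessor of $m$ in $\mathcal N$.
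From \eqref{eq:mu}, \eqref{eq:sparse} and $b_n\ge1/T_n$ we get, summing over $n\in\mathcal N$,
\[
\sum_{n<m}\int_{B_n^*}|\zeta\mu_{k(m)}|\le C\sum_{n<m}b_n^{-1/8}
\le CT_{m^-}^{1/8}\le C\ell_m^{-1/8}=o(L_m)
\]
and
\[
\sum_{n\ge m}\int_{B_n^*}|\zeta\mu_{k(m)}|\le2T_m\|\zeta\|_\infty\cdot2\pi b_m
=4\pi\theta'\|\zeta\|_\infty L_m\le\frac{c_1}2L_m .
\]
Together with \eqref{eq:main} this proves the lemma.
\end{proof}

\begin{lemma}\label{lem:wrong}
There are $\bar c>0$ and infinitely many $k$ such that
$\|\phi_k\|\ge\bar c\sqrt{\sigma_k}$ and the set
$W_k:=\{\ud\lambda_k\le-\bar c\sqrt{\sigma_k}\}$ satisfies
$|W_k|\ge\bar c\sqrt{\sigma_k}/\gamma_k$.
\end{lemma}

\begin{proof}
By \eqref{eq:apriori} the functions $\phi_{k(m)}/L_m$ are bounded in $V$. We pass to
a subsequence that converges weakly in $V$ and uniformly to some $\Phi$.
Lemma~\ref{lem:signal} gives $(\zeta,\Phi)_V\ge c_1/2$. In particular $\Phi\ne0$, and
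so $\|\phi_{k(m)}\|\ge cL_m$ for large $m$.

Suppose first that $\Phi=0$ on $\Gamma$. Then $\Phi(x^*)\le-c_1/2$ by
\eqref{eq:zeta}. For large $m$ it follows that $\phi_{k(m)}\le-3c_1L_m/8$ on $B_m^*$.
On the concentric disc of half the radius we have $T_mp=\theta'L_m\le c_1L_m/8$.
Hence $\ud\lambda_{k(m)}\le-c_1L_m/4$ on a set of area $\pi\theta'L_m/(4T_m)$.

Otherwise there is $\hat x\in\Gamma$ with $\beta:=|\Phi(\hat x)|/4>0$. On a fixed
neighborhood $N$ of $\hat x$ and for large $m$, the function $\phi_{k(m)}$ has the
sign of $\Phi(\hat x)$ and modulus at least $2\beta L_m$. Near $\Gamma$ the function
$p=\hat p$ is Lipschitz continuous, and it changes sign across $\Gamma$. So the set
\[
\{x\in N:\ p(x)\Phi(\hat x)<0,\ T_m|p(x)|\le\beta L_m\}
\]
has area at least $cL_m/T_m$. On this set
$\ud\lambda_{k(m)}=T_m|p|-|\phi_{k(m)}|\le-\beta L_m$.

In both cases the claim follows from $L_m/\sqrt{\sigma_{k(m)}}\to\sqrt\theta$.
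\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poisson}]
We start with the upper bounds, for any $z$ that satisfies Assumption BB with
$\kappa=1$. Lemma~\ref{lem:inexact} and Assumption T give
\begin{equation}\label{eq:close}
\|\lambda_k^\tin-\lambda_k\|_\infty\le C,\qquad
\|u_k^\tin-P(\lambda_k^\tin)\|^2\le C/\gamma_k=o(\sqrt{\sigma_k}/\gamma_k).
\end{equation}
With Lemma~\ref{lem:energy} we get
$\|\lambda_k^\tin-\gamma_k\pd\|_\infty\le C\sqrt{\sigma_k}$. Hence
$P(\lambda_k^\tin)=\ud$ outside a set of measure at most $C\sqrt{\sigma_k}/\gamma_k$.
This proves the upper bound in part 1. The upper bounds in part 2 are contained in
Lemma~\ref{lem:energy}, Theorem~\ref{thm:upper} and Theorem~\ref{thm:known}.

Now let $z$ be as constructed above, and let $k$ be a large index from
Lemma~\ref{lem:wrong}. Since $\sigma_k\to\infty$, \eqref{eq:close} shows that
$P(\lambda_k^\tin)=-\ud$ on $W_k$. Thus
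\[
\|P(\lambda_k^\tin)-\ud\|^2\ge4|W_k|\ge4\bar c\sqrt{\sigma_k}/\gamma_k,
\]
and the second estimate in \eqref{eq:close} completes part 1.

For part 2 we note that $u_k=-\ud$ on $W_k$. The integrand of $D_k$ is nonnegative
and equals $2|\lambda_k|$ on $W_k$, so $D_k\ge2\bar c^2\sigma_k/\gamma_k$. By
\eqref{eq:H} and \eqref{eq:L1},
\[
H(u_k)-H(\ud)\ge c\|e_k\|_1^2\ge c\,\sigma_k/\gamma_k^2 .
\]
Finally, $\|\gamma_k^{-1}\lambda_k-\pd\|=\|\phi_k\|/\gamma_k\ge\bar c\sqrt{\sigma_k}/\gamma_k$.
\end{proof}

The restriction to a subsequence cannot be avoided. Indeed, the summed estimate in
Theorem~\ref{thm:known} and $\sum_i\tau_i/\gamma_i=\infty$ imply
$\liminf_k\gamma_k\|u_k-\ud\|^2<\infty$ whenever Assumption ASC holds with $\kappa=1$.
By \eqref{eq:scales} and \eqref{eq:sparse}, the indices in our example are extremely
sparse, so there is no conflict with the computations in \cite{P16a,P17}. Our adjoint
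state also has a degenerate zero at $x^*$. We therefore claim no lower bound of this
order under the stronger condition of \cite{DH} that $\nabla\pd\ne0$ wherever $\pd=0$.

\section{Conclusion}\label{sec:conclusion}

For $\kappa=1$ the factor $\sigma_k$ in the control estimate of \cite{PW,P17} is
optimal under the general active set condition and for general operators. For
bang-bang solutions it can be replaced by $\sqrt{\sigma_k}$, and by nothing smaller,
even for the Poisson equation with constant bounds. In that example the full factor
$\sigma_k$ is still needed in the estimates for the Bregman distance and for the
scaled subgradient. For bang-bang solutions with $\kappa>1$ and general operators, the
optimal exponent of the exact method is $2\kappa/(\kappa+1)$. The lower bounds hold
for each bounded sequence of regularization parameters, with a problem that depends
on the sequence.

\end{document}
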